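# On Fixed Points of Approximate Value Iteration and Temporal–Difference Learning with Nonlinear Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate value iteration and temporal–difference learning (TD) fit a parameterized function to its own dynamic programming backup. De Farias and Van Roy proved that, under softmax exploration, this procedure has a fixed point when the approximator is linear and every policy is ergodic. We extend their theorem beyond both hypotheses. Take any finite discounted problem and any locally Lipschitz approximator definable in an o–minimal structure, a class that includes the usual neural networks of every width and depth. We show that on–policy TD with an arbitrarily small quadratic penalty, centered at any point, has a stationary point. With no penalty, the mean update can be made $o(1/R)$ within a ball of radius $R$. It vanishes at some point if the approximator is piecewise affine, or if the approximator is proper and all policies are irreducible. Each of these two cases contains the original theorem. Examples show that the general result fails without the penalty, without definability, and without finiteness of the state space.

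Key Words: Dynamic programming, neural networks, o–minimal structures, reinforcement learning, temporal–difference learning, value iteration.

# 1 Introduction

When a dynamic program has too many states to tabulate, its value function is usually replaced by a member of a parameterized family, called an architecture. Approximate value iteration adjusts the parameters by regression, and temporal–difference learning (TD) adjusts them by simulation. Both methods seek parameters that their own update leaves unchanged, so one must first ask whether such parameters exist.

De Farias and Van Roy (Ref. [1], Theorem 5.1) showed that they do when actions are chosen by a softmax rule and states are weighted by the resulting invariant distribution. They assume that the architecture is linear and that every policy induces an irreducible aperiodic chain. Later existence theorems treat other continuous exploration rules (Refs. [2, 3]), state aggregation in communicating problems (Ref. [4]), and Q–learning under conditions on the exploration or the features (Refs. [5]–[7]). All of them concern linear architectures.

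Less is known in the nonlinear case. The spiral of Tsitsiklis and Van Roy (Ref. [8]) shows that some restriction is needed even when there is only one policy. The positive results that we know of require special structure: a reversible chain, for which TD is a gradient method (Ref. [9]), a homogeneous or well–conditioned architecture (Ref. [10]), or a network in a nearly linear or mean–field regime (Refs. [11]–[13]). The closest is Ref. [10], where Euler's identity is used to exclude spirals for homogeneous architectures and a single policy.

We show that no such structure is needed for existence. It suffices that the architecture be *tame*, that is, locally Lipschitz and definable in an o–minimal structure. In every finite discounted problem, TD with a tame architecture and any positive amount of weight decay has a stationary point, and the penalty paid there tends to zero with the decay coefficient (Theorem 5.1). The decay can be dropped altogether in two cases, each of which contains the theorem of Ref. [1] (Theorem 5.2). In particular, the operator of Ref. [1] has a fixed point in every communicating problem. These results concern existence only, and we make no claim about convergence.

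The proof in Ref. [1] finds a ball that the update maps into itself. For nonlinear architectures, the update can point outward on every large sphere. We argue instead that, if there were no stationary point, there would be a definable curve going to infinity along which the update points radially outward. We then rule out such curves. The first step is in the tradition of Leray–Schauder alternatives and exceptional families (Ref. [14]). Integration along a definable curve is a device from Kurdyka's work on gradient inequalities (Ref. [15]), and related arguments at infinity appear in Ref. [16]. The new ingredient is Lemma 4.2, which makes this device work for the TD update, although that update is not a gradient, and which holds uniformly over all Markov chains.

# 2 Linear and Nonlinear Approximate Value Iteration

A *problem* consists of a finite state set $\mathcal S$, finite action sets $\mathcal A_x$, rewards with $|g_a(x)|\le G$, transition probabilities $P_a(x,y)$, and a discount factor $\alpha\in[0,1)$. A randomized stationary policy $\mu$ has reward vector $g_\mu$, transition matrix $P_\mu$, and backup operator
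$$T_\mu J=g_\mu+\alpha P_\mu J .$$
The problem is *irreducible* if every $P_\mu$ is irreducible. It is *communicating* if this holds for the policies that give every action positive probability. We assume neither property unless we say so.

Primes denote transposes, dots denote derivatives in one variable, and $\|\cdot\|$ is the Euclidean norm. For a probability vector $\pi$, let $D_\pi=\mathrm{diag}(\pi)$ and $\langle J,\bar J\rangle_\pi=J'D_\pi\bar J$, and let $\|\cdot\|_\pi$ be the associated seminorm. If $\pi$ is invariant for a stochastic matrix $P$, Jensen's inequality gives $\|PJ\|_\pi\le\|J\|_\pi$, as in Ref. [8]. Therefore
$$\langle J,J-\alpha PJ\rangle_\pi\ge(1-\alpha)\|J\|_\pi^2. \tag{1}$$

An *exploration rule* assigns to each $J\in\Re^{\mathcal S}$ a nonempty convex set $M(J)$ of policies, in such a way that the graph of $M$ is closed. The main example is the $\delta$–greedy rule of Ref. [1], where $\delta>0$ and $M(J)$ consists of the single policy
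$$\mu_J^\delta(x,a)\propto\exp\Big[\Big(g_a(x)+\alpha\sum_yP_a(x,y)J(y)\Big)\Big/\delta\Big].$$
We write $T_\delta J=T_{\mu^\delta_J}J$. The greedy and $\epsilon$–greedy rules are also examples, provided that ties may be broken with arbitrary probabilities.

An *architecture* is a locally Lipschitz map $r\mapsto J_r$ from $\Re^K$ to $\Re^{\mathcal S}$. It is *proper* if $\|J_r\|\to\infty$ as $\|r\|\to\infty$. It is *piecewise affine* if $\Re^K$ is a finite union of closed polyhedra with nonempty interior, on each of which the map is affine.

The generalized Jacobian $\partial J_r$ is the convex hull of all limits of Jacobians taken at points of differentiability tending to $r$. It is a nonempty convex set of $|\mathcal S|\times K$ matrices. As a function of $r$, it has a closed graph and is bounded on bounded sets. Row $x$ of any of its members is a Clarke subgradient of $r\mapsto J_r(x)$ (Ref. [17], Proposition 2.6.2). For a $C^1$ architecture, its only member is the ordinary Jacobian.

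**Definition 2.1** *Let $s(r)$ be the set of all vectors $\Phi'D_\pi(T_\mu J_r-J_r)$, where $\mu\in M(J_r)$, $\pi$ is an invariant distribution of $P_\mu$, and $\Phi\in\partial J_r$. Given an anchor $\bar r\in\Re^K$ and $\eta\ge0$, we call $r$ an $\eta$–stationary point if, for some such $\mu$, $\pi$ and $\Phi$,*
$$\Phi'D_\pi(T_\mu J_r-J_r)=\eta(r-\bar r). \tag{2}$$

The left side of (2) is the mean TD update. When $s(r)$ has one element, we identify it with that element. The right side is the gradient of a quadratic penalty. The choice $\bar r=0$ gives weight decay, and taking $\bar r$ to be the initial weight vector gives the regularizer of Ref. [18]. Many networks have trivial $0$–stationary points at which $\Phi=0$. When $\eta>0$, equation (2) can hold with $\Phi=0$ only at the anchor, which we are free to choose.

To connect (2) with value iteration, consider a communicating problem and the $\delta$–greedy rule. Each $r$ then determines a unique invariant distribution $\pi$, and $\pi$ is positive. One step of approximate value iteration is
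$$\mathcal H(r)=\operatorname*{argmin}_{u\in\Re^K}\Big\{\|T_\delta J_r-J_u\|_\pi^2+\eta\|u-\bar r\|^2+\rho\|u-r\|^2\Big\}, \tag{3}$$
where $\rho\ge0$ damps the step. A fixed point is a vector $r\in\mathcal H(r)$. For a $C^1$ architecture, every fixed point is $\eta$–stationary.

Suppose that $J_r=\Phi r$ and $\eta=0$. The operator $H_\delta$ of Ref. [1] maps $J$ to the projection of $T_\delta J$ onto the range of $\Phi$, weighted by the invariant distribution of $\mu^\delta_J$. The objective in (3) is now convex, and (2) is the normal equation of this projection. Hence, for every $\rho\ge0$,
$$\Phi r=H_\delta\Phi r\iff r\text{ is }0\text{–stationary}\iff r\in\mathcal H(r). \tag{4}$$

# 3 On the Nonexistence of Fixed Points for Nonlinear Architectures

The following examples mark the limits of what can be proved. In all of them, $\alpha=1/2$ and $\bar r=0$. The first explains the damping term in (3).

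**Example 3.1** Two states alternate deterministically, each with reward 1. Let $J_r=(r^2+r,\ r^2-r)'$ and $\eta=\rho=0$. The objective in (3) is
$$(1+r^2/2-u^2)^2+(r/2+u)^2 .$$
If $r\neq0$, then $u=-r$ is strictly better than $u=r$. If $r=0$, the objective is $1-u^2+u^4$, which is not minimized at $0$. So $\mathcal H$ has no fixed point, although $s(r)=r/2-r^3$ has three zeros.

With no penalty, stationary points can be lost as well.

**Example 3.2** Take one state with reward 1. For a rational $\epsilon>0$, let $J_r=\mathrm{sign}(r)\big(1-(1+|r|)^{-\epsilon}\big)$. Then
$$s(r)=\epsilon(1+|r|)^{-1-\epsilon}(1-J_r/2)\ge\tfrac{\epsilon}{2}(1+|r|)^{-1-\epsilon}>0 .$$

This architecture is not proper. Properness does not suffice either, if the problem is only communicating.

**Example 3.3** At state 1 the reward is 15, and one may stay or move to state 2. At state 2 the reward is 0, and the system returns to state 1. Let $J_r=(f(r),-r)'$ with $f(r)=r/\sqrt{1+r^2}$, and use the $\delta$–greedy rule with $\delta=1/2$. The probability of moving is $p=1/(1+e^{f+r})$, and $\pi(2)=p\,\pi(1)$. Thus
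$$\frac{s(r)}{\pi(1)}=(1+r^2)^{-3/2}\Big[15-\frac{(1+p)f+pr}{2}\Big]-p\Big(r+\frac f2\Big).$$
This is positive for $r\le0$. For $r>0$ we have $p\le e^{-r}$, so the expression is at least $13(1+r)^{-3}-(1+r)e^{-r}$. That is positive too, since $(1+r)^4e^{-r}\le256e^{-3}<13$. There is no $0$–stationary point.

A penalty alone does not restore existence. The next example adapts the spiral of Ref. [8].

**Example 3.4** Fix any $\eta\ge0$. Four states are visited cyclically, with zero rewards and transition matrix $P$. Let $J_r=a(r)w(r)$, where
$$a(r)=\sqrt{2(1+\eta)}\,(1+r^2),\qquad w(r)=(\cos4r,\,-\sin4r,\,-\cos4r,\,\sin4r)'.$$
We have $\dot w=4Pw$, $\langle w,Pw\rangle_\pi=0$, $\|w\|_\pi^2=\|Pw\|_\pi^2=1/2$, and $|\dot a|\le a$. Hence
$$s(r)=a^2-a\dot a/2\ge(1+\eta)(1+r^2)^2>\eta r .$$
The architecture is proper and real analytic, and the problem is irreducible. Yet there is no $\eta$–stationary point.

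This architecture winds infinitely often, which a semialgebraic curve in finite dimensions cannot do. With infinitely many states, however, a semialgebraic formula can produce the same effect.

**Example 3.5** Fix any $\eta\ge0$. From state $0$, the chain jumps to $(k,1)$, where $k\in\Re$ has probability density $c/(N+k^2)$. It then visits $(k,2)$ and returns to $0$. Rewards are zero. Put $w(z)=\max(1-z^2,0)^2$, $u(z)=zw(z)$, $a(k)=\sqrt{3/c}\,(N+k^2)$, and
$$J_r(0)=0,\qquad J_r(k,1)=a(k)u(r-k),\qquad J_r(k,2)=a(k)w(r-k).$$
With sums replaced by integrals, the mean update is
$$s(r)=\int\big(N+(r-z)^2\big)h(z)\,dz,\qquad h=\dot uw/2-u\dot u-w\dot w .$$
Since $\int h=\frac14\int w^2>0$, the quadratic polynomial $s(r)-\eta r$ has no real root when $N$ is large.

We therefore keep $\mathcal S$ finite and exclude endless winding.

# 4 Incorporating Tameness

An *o–minimal structure* consists of a Boolean algebra of subsets of $\Re^n$ for each $n$, subject to three conditions. It contains all semialgebraic sets. It is closed under Cartesian products and coordinate projections. Its subsets of $\Re$ are finite unions of points and intervals. Its sets are called *definable*, as are functions with definable graphs.

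**Definition 4.1** *An architecture is tame if it is definable in some o–minimal structure.*

There is an o–minimal structure in which the exponential and the Gaussian error function are both definable (Refs. [19, 20]). Definability is preserved by arithmetic operations, maxima, inversion and composition. Consequently, every finite network built from affine layers, ReLU, sigmoid, tanh, softplus or GELU units, pooling, residual connections and softmax attention is tame as a function of its weights. Layer normalization, with the usual positive constant in its denominator, may be included. The inputs that encode the finitely many states are arbitrary constants.

We use four known facts. The first three can be found in Ref. [21], and the fourth is Theorem 5.8 of Ref. [22], applied to definable functions.

**(F1)** A set described by a first–order formula over the reals in terms of definable sets is definable. In particular, derivatives of definable functions are definable.

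**(F2)** For all large $t$, a definable real function on a half–line is $C^1$, monotone, and of constant sign (possibly zero). In particular, it has a limit in $[-\infty,\infty]$.

**(F3)** If a definable set $A\subseteq\Re\times\Re^K$ has a nonempty fiber over each $t>t_0$, there is a definable curve $r(t)$ with $(t,r(t))\in A$ for all $t>t_0$.

**(F4)** Let $f$ be locally Lipschitz and definable, and let $r(t)$ be a locally absolutely continuous curve. For almost every $t$, the derivative of $f(r(t))$ equals $\xi'\dot r(t)$ for every Clarke subgradient $\xi$ of $f$ at $r(t)$.

Our first lemma is the standard converse of l'Hôpital's rule for definable functions.

**Lemma 4.1** *Let $f$ and $h$ be definable on a half–line, with $|h(t)|\to\infty$. Then $h\dot h>0$ for large $t$, and $f/h$ and $\dot f/\dot h$ have the same limit in $[-\infty,\infty]$.*

**Proof:** By (F1) and (F2), $\dot h$ eventually has constant sign. Since $|h|\to\infty$, this is the sign of $h$. The function $\dot f/\dot h$ is definable and so has a limit. L'Hôpital's rule, in the form that requires only the denominator to diverge, gives the same limit for $f/h$. **q.e.d.**

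Call a triple $(b,P,\pi)$ *admissible* if $\|b\|_\infty\le G$, $P$ is a stochastic matrix on $\mathcal S$, and $\pi$ is an invariant distribution of $P$. For a definable curve $j(t)\in\Re^{\mathcal S}$ on a half–line, let $U$ be the set of states $x$ with $|j_x(t)|\to\infty$, and put
$$e_x=\begin{cases}j_x\,\dot j_x,&x\in U,\\0,&x\notin U,\end{cases}\qquad q=\sum_{x\notin U}|\dot j_x| .$$
The next lemma is a counterpart of (1) in which the residual is tested against the velocity of the curve. It needs no lower bound on $\pi$.

**Lemma 4.2** *There are constants $t_1$ and $C$ such that $q$ is integrable on $[t_1,\infty)$, $e_x>0$ there for all $x\in U$, and, for every $t\ge t_1$ and every admissible triple,*
$$\langle\dot j,\ b+\alpha Pj-j\rangle_\pi\le-\frac{1-\alpha}{2}\sum_x\pi(x)e_x+Cq .$$

**Proof:** For $x\notin U$, the function $j_x$ is eventually $C^1$ and monotone, with a finite limit. So $q$ is integrable at infinity, and there is a constant $B\ge0$ with $|j_x|\le B$ for all $x\notin U$ and all large $t$. Positivity of $e_x$ on $U$ follows from Lemma 4.1.

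Let $\epsilon=(1-\alpha)/6$. We claim that, for all large $t$ and all pairs of states,
$$|\dot j_x\,j_y|\le(\tfrac12+\epsilon)(e_x+e_y)+Bq. \tag{5}$$
There are finitely many pairs, so we may treat them one at a time.

If neither state is in $U$, the left side is at most $Bq$.

If $x\in U$ and $j_y/j_x\to0$, the left side equals $e_x|j_y/j_x|=o(e_x)$.

In all remaining cases, $y\in U$ and $j_x/j_y$ has a finite limit $L$. By Lemma 4.1, $\dot j_x/\dot j_y\to L$. Hence
$$|\dot j_x\,j_y|/e_y\to|L|,\qquad e_x/e_y\to L^2 .$$
The second limit is also correct when $x\notin U$, because then $e_x=0$ and $L=0$. Since $|L|\le(1+L^2)/2$, this proves (5).

Inequality (5) does not involve the triple. Now take any admissible triple and let $E=\sum_x\pi(x)e_x$. Both marginals of the probability distribution $\pi(x)P(x,y)$ equal $\pi$. Averaging (5) against it gives
$$\alpha\langle\dot j,Pj\rangle_\pi\le(\alpha+2\epsilon)E+Bq .$$
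For $x\in U$ and large $t$, we have $G|\dot j_x|=Ge_x/|j_x|\le\epsilon e_x$. Therefore
$$\langle\dot j,b\rangle_\pi\le\epsilon E+Gq .$$
Finally, $-\langle\dot j,j\rangle_\pi\le-E+Bq$. Adding the three bounds proves the lemma with $C=2B+G$. **q.e.d.**

# 5 Existence of Fixed Points

We can now state the main result.

**Theorem 5.1** *Consider any problem, any exploration rule, any tame architecture, and any anchor $\bar r$.*

*(a) For every $\eta>0$, there exists an $\eta$–stationary point.*

*(b) For $\eta>0$, every $\eta$–stationary point satisfies $\eta\|r-\bar r\|^2\le\omega(\eta)$, where $\omega$ is finite and $\omega(\eta)\to0$ as $\eta\downarrow0$. The function $\omega$ depends only on the architecture, $\bar r$, $\alpha$ and $G$.*

*(c) As $R\to\infty$, the unpenalized update satisfies*
$$\inf\{\|v\|:\ v\in s(r),\ \|r-\bar r\|\le R\}=o(1/R).$$

Example 3.2 shows that (a) fails for $\eta=0$, and that $o(1/R)$ in (c) cannot be replaced by $O(R^{-\beta})$ for any $\beta>1$. Examples 3.4 and 3.5 show that tameness and finiteness of $\mathcal S$ cannot be omitted.

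To see why the invariant ball of Ref. [1] is not available, take one state with zero reward, $\alpha=1/2$, $\bar r=0$, and $J_r=r_1(r_2-r_1^2)$. On the parabola $r_2=5r_1^2/4$,
$$r'\big(s(r)-\eta r\big)=r_1^6/16-O(r_1^4).$$
Whatever the value of $\eta$, the penalized update points outward somewhere on every large sphere.

## 5.1 Preliminary Lemmas

The first lemma does not use tameness.

**Lemma 5.1** *For any architecture, any $\eta\ge0$ and any $R>0$, there exist $\theta\ge\eta$ and a $\theta$–stationary point $r$ with $\|r-\bar r\|\le R$, such that $\theta=\eta$ or $\|r-\bar r\|=R$.*

**Proof:** Let $\mathcal B$ be the closed ball of radius $R$ about $\bar r$. Let $L$ bound the norms of all members of $\partial J_r$ for $r\in\mathcal B$. Consider the compact convex set of quadruples $(r,\mu,\pi,\Phi)$ in which $r\in\mathcal B$, $\mu$ is a policy, $\pi$ is a probability vector, and $\Phi$ is a matrix of norm at most $L$. For such a quadruple, let
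$$w=\Phi'D_\pi(T_\mu J_r-J_r)-\eta(r-\bar r),$$
and associate with it the set
$$\{\mathrm{proj}_{\mathcal B}(r+w)\}\times M(J_r)\times\{\text{invariant distributions of }P_\mu\}\times\partial J_r .$$
This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point. There $r=\mathrm{proj}_{\mathcal B}(r+w)$, so $w$ lies in the normal cone of $\mathcal B$ at $r$. Thus $w=\kappa(r-\bar r)$ for some $\kappa\ge0$, and we may take $\kappa=0$ if $r$ is interior. Set $\theta=\eta+\kappa$. **q.e.d.**

For the rest of this subsection and the next, the architecture is tame. The exploration rule need not be definable, so we work with a larger set that does not refer to it. For $p\ge0$, let $\mathcal Z_p$ consist of the pairs $(r,\theta)$, with $\theta\ge0$, such that
$$\Phi'D_\pi(b+\alpha PJ_r-J_r)=\theta(r-\bar r) \tag{6}$$
for some $\Phi\in\partial J_r$ and some admissible triple with $\min_x\pi(x)\ge p$. If $r$ is $\theta$–stationary, then $(r,\theta)\in\mathcal Z_0$.

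The graph of $\partial J$ is obtained from the graph of the Jacobian by taking the closure and then the convex hull of each fiber. Both operations have first–order descriptions, the second by Carathéodory's theorem. Admissibility is a semialgebraic condition. Hence $\mathcal Z_p$ is definable, by (F1).

**Lemma 5.2** *Let $r(t)$ be a definable curve on a half–line, and let $e_x$, $q$ and $C$ be as in Lemma 4.2 for $j(t)=J_{r(t)}$. For almost every sufficiently large $t$, each $\theta$ with $(r(t),\theta)\in\mathcal Z_p$ satisfies*
$$\theta\,\dot r'(r-\bar r)\le-\frac{(1-\alpha)p}{2}\sum_xe_x+Cq .$$

**Proof:** By (F2), $r(t)$ is eventually $C^1$. Applying (F4) at each state shows that, for almost every large $t$, we have $\Phi\dot r=\dot j$ for all $\Phi\in\partial J_{r(t)}$. Take the inner product of (6) with $\dot r$ and apply Lemma 4.2. **q.e.d.**

## 5.2 Main Analysis

**Lemma 5.3** *For every $c>0$, there is an $R_c>0$ such that $\theta\|r-\bar r\|^2<c$ whenever $(r,\theta)\in\mathcal Z_0$ and $\|r-\bar r\|\ge R_c$.*

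**Proof:** Consider the set of $t>0$ for which some $(r,\theta)\in\mathcal Z_0$ has $\|r-\bar r\|=t$ and $\theta t^2\ge c$. This set is definable. If the lemma is false, it is unbounded and hence contains a half–line. By (F3), we can choose a corresponding $r=r(t)$ definably on that half–line.

Differentiating $\|r(t)-\bar r\|^2=t^2$ gives $\dot r'(r-\bar r)=t$. By Lemma 5.2,
$$c/t\le\theta t\le Cq(t)$$
for almost every large $t$. This is impossible, because $q$ is integrable at infinity and $1/t$ is not. **q.e.d.**

**Proof of Theorem 5.1:** (a) Apply Lemma 5.1 with $R=\max(R_1,\eta^{-1/2})$. If the resulting point had $\|r-\bar r\|=R$, then $\theta R^2\ge\eta R^2\ge1$, contrary to Lemma 5.3. Hence $\theta=\eta$.

(b) Let $\omega(\eta)=\sup\{\eta\|r-\bar r\|^2:(r,\eta)\in\mathcal Z_0\}$. This depends only on the stated data. By Lemma 5.3, $\omega(\eta)\le\max(c,\eta R_c^2)$ for every $c>0$. So $\omega$ is finite and tends to zero with $\eta$.

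(c) Fix $c>0$, and apply Lemma 5.1 with $\eta=0$ and any $R\ge R_c$. The vector $\theta(r-\bar r)$ belongs to $s(r)$. Either it is zero, or $\|r-\bar r\|=R$ and its norm is $\theta R<c/R$. **q.e.d.**

Part (b) implies that a small penalty costs little in accuracy. Up to a vanishing term, the stationary points satisfy an error bound of the kind proved for linear TD in Ref. [8], with the columns of the Jacobian as basis functions.

**Corollary 5.1** *Let $r,\mu,\pi,\Phi$ satisfy Definition 2.1 with $\eta>0$, and let $J^\mu$ be the value function of $\mu$. Then*
$$\|J_r-J^\mu\|_\pi\le\frac{1+\alpha}{1-\alpha}\ \min_{\|w\|\le\eta^{-1/2}}\|J_r+\Phi w-J^\mu\|_\pi+\frac{\omega(\eta)^{1/4}}{\sqrt{1-\alpha}} .$$

**Proof:** Let $z=J_r-J^\mu$, so that $T_\mu J_r-J_r=-(I-\alpha P_\mu)z$. For $\|w\|\le\eta^{-1/2}$, relations (1) and (2) give
$$\begin{aligned}(1-\alpha)\|z\|_\pi^2&\le\langle z+\Phi w,(I-\alpha P_\mu)z\rangle_\pi+\eta\,w'(r-\bar r)\\&\le(1+\alpha)\|z+\Phi w\|_\pi\|z\|_\pi+\omega(\eta)^{1/2}.\end{aligned}$$
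For nonnegative numbers, $X^2\le AX+B$ implies $X\le A+\sqrt B$. **q.e.d.**

## 5.3 Existence without a Penalty

**Theorem 5.2** *For any exploration rule, a $0$–stationary point exists in each of the following cases:*

*(a) the architecture is piecewise affine, and the problem is arbitrary;*

*(b) the architecture is tame and proper, and the problem is irreducible.*

Examples 3.4, 3.2 and 3.3 show, in that order, that none of the three hypotheses in (b) can be removed. The proof of (b) uses one more lemma.

**Lemma 5.4** *If the architecture is tame and $p>0$, then $\{J_r:(r,\theta)\in\mathcal Z_p\}$ is bounded.*

**Proof:** Otherwise, (F3) gives a definable curve $r(t)$ such that $\|J_{r(t)}\|\ge t$ and, for each $t$, $(r(t),\theta)\in\mathcal Z_p$ for some $\theta\ge0$. Since the architecture is continuous, $\|r(t)-\bar r\|^2\to\infty$. By Lemma 4.1, $\dot r'(r-\bar r)>0$ eventually. The left side of the inequality in Lemma 5.2 is then nonnegative.

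On the other hand, $U$ contains some state $y$. For $x\notin U$, Lemma 4.1 gives $\dot j_x/\dot j_y\to0$. Hence $q=o(|\dot j_y|)=o(e_y)$, and the right side is eventually negative. This is a contradiction. **q.e.d.**

**Proof of Theorem 5.2:** Suppose that there is no $0$–stationary point. For each positive integer $k$, Lemma 5.1 with $\eta=0$ and $R=k$ then yields a $\theta_k$–stationary point $r_k$ with
$$\theta_k>0,\qquad\|r_k-\bar r\|=k .$$
Let $\mu_k,\pi_k,\Phi_k$ be the corresponding data in (2).

(a) Let $J_r=A_ir+c_i$ on the polyhedron $C_i$. At a point of differentiability in $C_i$ the Jacobian is $A_i$, since the directions leading into $C_i$ span $\Re^K$. Points close to $r$ belong only to polyhedra that contain $r$. Hence $\partial J_r$ is contained in the convex hull of $\{A_i:r\in C_i\}$.

Pass to a subsequence along which the set $I=\{i:r_k\in C_i\}$ is constant and $(r_k-\bar r)/k$ converges to a unit vector $d$. For every $i\in I$, we have $J_{r_k}/k\to A_id$. These vectors therefore have a common value $f$, and $\Phi_kd=f$ for every $k$ in the subsequence. Taking the inner product of (2) with $d/k$ gives
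$$\theta_k\,d'(r_k-\bar r)/k=\langle f,\ \alpha P_{\mu_k}f-f+z_k\rangle_{\pi_k}, \tag{7}$$
where $z_k=g_{\mu_k}/k+(\alpha P_{\mu_k}-I)(J_{r_k}/k-f)\to0$.

Since $f$ takes finitely many values, there is a constant $\kappa$ with $|f(x)|\le\kappa f(x)^2$ for all $x$. By (1), the right side of (7) is at most
$$\big(\kappa\|z_k\|_\infty-(1-\alpha)\big)\|f\|_{\pi_k}^2 ,$$
which is nonpositive for large $k$. The left side is positive for large $k$, a contradiction.

(b) The pairs $(\mu,\pi)$ with $\pi$ invariant for $P_\mu$ form a compact set. By irreducibility, each such $\pi$ is positive, so all their entries are at least some $p>0$. Thus $(r_k,\theta_k)\in\mathcal Z_p$, and $J_{r_k}$ is bounded by Lemma 5.4. This contradicts properness. **q.e.d.**

The uniformity over degenerate weights in (a) is akin to Stewart's theorem that weighted least–squares projections are bounded independently of the diagonal weights (Ref. [23]). Lemma 5.4 also shows that, in an irreducible problem, the functions $J_r$ supplied by Theorem 5.1 remain bounded as $\eta\downarrow0$, whether or not the architecture is proper.

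## 5.4 Existence of Fixed Points for $H_\delta$ and $\mathcal H$

**Theorem 5.3** *Consider a communicating problem and any $\delta>0$.*

*(a) For any basis functions, $H_\delta$ has a fixed point.*

*(b) Let the architecture be tame and $C^2$, and let $\eta>0$. Then there is an $r$ such that $\mathcal H(r)=\{r\}$ for all sufficiently large $\rho$. The same holds for $\eta=0$ if the architecture is also proper and the problem is irreducible.*

**Proof:** Part (a) follows from Theorem 5.2(a) and (4).

For (b), take an $\eta$–stationary point $r$ from Theorem 5.1(a) or Theorem 5.2(b). Let $\ell(u)$ be the sum of the first two terms in (3). This function is nonnegative and $C^2$, and $\nabla\ell(r)=0$ by (2). So there is a constant $c$ such that $\ell(u)\ge\ell(r)-c\|u-r\|^2$ when $\|u-r\|\le1$. When $\|u-r\|>1$, we have $\ell(u)\ge0\ge\ell(r)-\ell(r)\|u-r\|^2$. For $\rho>\max(c,\ell(r))$, it follows that $r$ is the unique global minimizer in (3). **q.e.d.**

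By Example 3.1, part (b) is false without damping.

# 6 Multiplicity of Fixed Points

Fixed points can be multiple already in the linear case (Ref. [1], Example 6.1). A small penalty does not force uniqueness either. In Example 3.1 with $0<\eta<1/2$, the stationary points are $0$ and $\pm\sqrt{1/2-\eta}$. For a typical anchor, however, the parity of their number is determined.

**Theorem 6.1** *Consider a communicating problem, the $\delta$–greedy rule, a tame $C^2$ architecture, and $\eta>0$. For Lebesgue–almost every anchor, the number of $\eta$–stationary points is finite and odd.*

**Proof:** The invariant distribution is the unique solution of a linear system of full column rank whose coefficients are $C^2$ in $r$. Hence $s$ is $C^1$, and so is $\Psi(r)=r-s(r)/\eta$. The $\eta$–stationary points are the solutions of $\Psi(r)=\bar r$. By Sard's theorem, almost every $\bar r$ is a regular value of $\Psi$. Fix such an anchor, and let $R=\max(R_1,\eta^{-1/2})$, with $R_1$ from Lemma 5.3.

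Suppose that $r-\tau s(r)/\eta=\bar r$ for some $\tau\in[0,1]$. If $\tau=0$, then $r=\bar r$. If $\tau>0$, then $r$ is $(\eta/\tau)$–stationary, and Lemma 5.3 gives $\|r-\bar r\|<R$. By homotopy invariance, $\Psi$ has Brouwer degree 1 at $\bar r$ on the open ball of radius $R$ about $\bar r$, and all solutions lie in this ball.

The solutions are isolated and form a compact set, so there are finitely many. Each contributes $+1$ or $-1$ to the degree. Their number is therefore odd. **q.e.d.**

# 7 TD, Q–Learning and their Stationary Points

With a differentiable architecture and a penalty, TD(0) processes a simulated transition by
$$r_{t+1}=r_t+\gamma_t\Big[\nabla J_{r_t}(x_t)\big(g_{a_t}(x_t)+\alpha J_{r_t}(x_{t+1})-J_{r_t}(x_t)\big)-\eta(r_t-\bar r)\Big].$$
If the weights are held at $r$ and the chain is in steady state, the mean of the bracket is the difference between the two sides of (2). Section 5 thus supplies equilibria for the mean dynamics of TD(0).

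Three other methods have mean updates of the same form, with a different backup in place of $T_\mu$.

(i) TD($\lambda$), for $\lambda\in[0,1]$, uses the backup (see Ref. [8])
$$(I-\alpha\lambda P_\mu)^{-1}\big(g_\mu+\alpha(1-\lambda)P_\mu J\big).$$

(ii) SARSA approximates a function $J$ of state–action pairs, and its exploration rule acts on such functions. The weights $\pi$ are invariant for the chain $\hat P_\mu((x,a),(y,\hat a))=P_a(x,y)\mu(y,\hat a)$. The backup is $g+\alpha\hat P_\mu J$.

(iii) Q–learning with Boltzmann exploration samples the same chain, with $\mu(x,a)\propto\exp[J(x,a)/\delta]$. Its backup at $(x,a)$ is $g_a(x)+\alpha\sum_yP_a(x,y)\max_{\hat a}J(y,\hat a)$.

We define $s(r)$ and stationary points for these methods by making the corresponding substitutions in Definition 2.1.

**Theorem 7.1** *Theorems 5.1 and 5.2(a) hold for each of the methods (i)–(iii). The function $\omega$ may now also depend on $\lambda$, $\delta$ and the number of actions.*

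**Proof:** The proofs use only two properties of the method. First, the backup is continuous in $(\mu,J)$, and the transition matrix of the sampled chain is continuous in $\mu$. Second, for $\mu\in M(J)$, the backup can be written as $b+\beta QJ$, where $b$ is uniformly bounded, $\beta\in[0,1)$ is fixed, and $Q$ is a stochastic matrix that preserves every invariant distribution of the sampled chain. The first property is clear in each case.

For (i), take
$$b=(I-\alpha\lambda P_\mu)^{-1}g_\mu,\qquad\beta=\frac{\alpha(1-\lambda)}{1-\alpha\lambda},\qquad Q=(1-\alpha\lambda)\sum_{k\ge0}(\alpha\lambda)^kP_\mu^{k+1}.$$
Here $\|b\|_\infty\le G/(1-\alpha\lambda)$. For (ii), take $b=g$, $\beta=\alpha$ and $Q=\hat P_\mu$.

For (iii), use the same $\beta$ and $Q$ as in (ii). By Lemma 4.1 of Ref. [1], the maximum of $m$ numbers exceeds their Boltzmann average at temperature $\delta$ by at most $\delta(m-1)/e$. Hence $\|b\|_\infty\le G+\delta(m-1)/e$, where $m$ is the largest number of actions at a state. **q.e.d.**

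In particular, the projected Bellman equation of linear Q–learning has a solution under ordinary Boltzmann exploration, for every temperature and every discount factor. The existence results of Refs. [5, 6], which also establish stability, use a temperature that grows with $\|r\|$ and restrict the exploration parameters.

Our arguments leave two questions unanswered.

1. Are all trajectories of $\dot r=s(r)-\eta(r-\bar r)$ bounded, for every smooth tame architecture and every $\eta>0$? Trajectories need not be definable, so Lemma 4.2 does not apply to them.
2. Can $\omega(\eta)$ be bounded explicitly in terms of the size of a network?
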